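\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\vec A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Phase retrievability of quantum channels of arbitrary Choi rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Han characterized the phase retrievable quantum channels of Choi rank two by an injectivity condition on combinations of the Kraus operators. Their condition for higher rank is not sufficient over $\C$. We extend the rank-two theorem to every Choi rank $r$: a channel is phase retrievable if and only if, after any unitary mixing of its Kraus operators, no circle of pure states meets all their kernels. It follows that, for $r\ge2$, the input and output dimensions $n,m$ of such a channel satisfy $2n\le rm$. We prove that equality can occur if and only if $r=2$ or $r$ is odd. We also determine all triples $(n,m,r)$ for which almost every channel is phase retrievable. For $r=3$ and $m>16$, we show that equality is attained exactly when $16$ divides $m$.
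\end{abstract}

\maketitle

\section{Introduction}

Let $H_A$ and $H_B$ be complex Hilbert spaces of finite dimensions $n$ and $m$. A quantum channel $\Phi:B(H_A)\to B(H_B)$ is a map of the form
$$
\Phi(T)=\sum_{j=1}^rA_jTA_j^*,\qquad \sum_{j=1}^rA_j^*A_j=I .
$$
The $A_j\in B(H_A,H_B)$ are its Kraus operators, and the least possible $r$ is its Choi rank $Cr(\Phi)$. Measuring the output with a positive operator valued measure (POVM) $\{F_j\}$ amounts to measuring the input with $\{\Phi^*(F_j)\}$. This led Liu and Han \cite{LH} to the following notion.

\begin{defi}
The channel $\Phi$ is {\it phase retrievable} if, for some POVM $\{F_j\}$ on $H_B$, the numbers $\langle\Phi^*(F_j)x,x\rangle$ determine every $x\in H_A$ up to a unimodular scalar.
\end{defi}

Our aim is to characterize this property by the kernels of the Kraus operators, for every Choi rank, and to use the characterization to find how large $n$ can be for given $m$ and $r$. We begin with the background.

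Notations:
\begin{itemize}
\item $\rho_x=xx^*$ -- the positive operator determined by a vector $x$.
\item $U(r)$, $\mathrm{Herm}_r$ -- the unitary and the Hermitian $r\times r$ matrices. An $r\times r$ matrix $K$ acts on any space $\C^r\otimes H$ as $K\otimes I$, which we also write as $K$.
\item $\A=(A_1,\dots,A_r)^t$ -- the column operator from $H_A$ to $\C^r\otimes H_B$. Thus $K\A$ has the entries $\sum_jk_{ij}A_j$.
\item $\nu(n)$ -- the exponent of the largest power of $2$ dividing $n$.
\item $\omega=e^{2\pi i/3}$.
\end{itemize}

\subsection{Pure-State Injectivity and Kraus Representations}
We use two known facts throughout.

\begin{prop}\label{basic}
(i) \cite[Proposition 1.4]{LH} $\Phi$ fails to be phase retrievable if and only if $\Phi(\rho_x)=\Phi(\rho_y)$ for some linearly independent $x,y$.

(ii) \cite[Theorem 2.6]{NC} $\Phi(\rho_x)=\Phi(\rho_y)$ if and only if $\A y=U\A x$ for some $U\in U(r)$.
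\end{prop}

For $U\in U(r)$, the tuple $U\A$ represents the same channel as $\A$. If $\A$ is any injective tuple, then $\A(\A^*\A)^{-1/2}$ represents a channel, and we call $\A$ phase retrievable when this channel is. The normalization is only a change of variables in $H_A$, so all criteria below apply directly to $\A$.

\subsection{Known Criteria}
The starting point is the following theorem.

\begin{theo}[{\cite[Theorem 2.2]{LH}}]\label{LHthm}
A channel with two Kraus operators $A_1,A_2$ is phase retrievable exactly when there is no $\lambda\in\C$ for which $A_1+\lambda A_2$ and $-\bar\lambda A_1+A_2$ both have a nonzero kernel.
\end{theo}

For larger $r$, Liu and Han gave a condition on relative joint spectra \cite[Theorem 2.5]{LH}. Over $\C$ it is necessary, but it is not sufficient even for $r=3$ \cite[Example 2.1]{LH}. The recent survey \cite[Section 3]{HL} records the same gap.

Equivalent formulations of phase retrievability are known in terms of $\ker\Phi$ \cite[Lemma 2.7]{LH} and of the complementary channel \cite{LHN}. An extension to states of bounded rank is studied in \cite{CI}. Necessary conditions on the dimensions are derived in \cite{LHN} from the topological bounds of \cite{HMW}. In terms of $m$ they give $4n\le m^2+O(\log n)$.

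\subsection{Tools from Geometry and Topology}
The next statement is the usual dimension count for semialgebraic sets (see \cite[Sections 2.8 and 9.3]{BCR}). Its use in phase retrieval goes back to \cite{BCE,CEHV}.

\begin{prop}\label{count}
Let $V$ be a finite dimensional real vector space, and let $\mathcal P$ and $E\subseteq V\times\mathcal P$ be semialgebraic. Suppose that $\{v:(v,p)\in E\}$ has codimension at least $c$ for each $p\in\mathcal P$. Then, for almost every $v$, the set $\{p:(v,p)\in E\}$ has dimension at most $\dim\mathcal P-c$. It is empty if $c>\dim\mathcal P$.
\end{prop}

We also need three classical results.

\begin{prop}\label{top}
(i) (Clifford matrices) There are $2e+1$ pairwise anticommuting Hermitian unitaries on $\C^{2^e}$.

(ii) \cite{ALP} A real vector space of complex $n\times n$ matrices whose nonzero elements are all invertible has dimension at most $2\nu(n)+2$.

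(iii) \cite{Adams} If $\xi$ is the complexified tautological line bundle on $\R P^7$, then $\xi-1$ has order $8$ in the complex $K$-group $\widetilde K(\R P^7)$.
\end{prop}

In Section 2 we extend Theorem \ref{LHthm}, first to Choi rank three and then to every rank (Theorem \ref{main}). In Section 3 we study the largest input dimension $N(m,r)$ of a phase retrievable channel with output dimension $m$ and Choi rank at most $r$. Theorem \ref{LHthm} gives $N(m,2)=m$. For all $m\ge r\ge2$ we prove
\begin{equation}\label{window}
\frac{rm}2-\frac{r^2}4<N(m,r)\le\frac{rm}2 .
\end{equation}
The lower bound comes from the exact threshold for generic channels (Theorem \ref{generic}). For even $r\ge4$ the upper bound is never attained (Theorem \ref{upper}). For every odd $r\ge3$ it is attained for infinitely many $m$ (Theorem \ref{odd}), although the least such $m$ is $2^{\Theta(r^2)}$. Finally, we compute $N(m,3)$ for all $m>16$ in eleven of the sixteen residue classes modulo $16$ (Theorem \ref{three}).

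\section{Characterization by the kernels of the Kraus operators}

In this section $\Phi$ is a channel with Kraus operators $\A=(A_1,\dots,A_r)^t$, where $r\ge2$. The representation need not be minimal. We treat $r=3$ first, since the answer is simplest there.

\subsection{The Case of $Cr(\Phi)=3$}

The following lemma holds for every $r$.

\begin{lem}\label{key}
The following are equivalent:

(i) $\Phi$ is not phase retrievable.

(ii) $\A y=K\A x$ for some $K\in\mathrm{Herm}_r$ and some linearly independent $x,y$.

(iii) There are $U\in U(r)$ and linearly independent $x,y$ such that each entry $B_j$ of $U\A$ annihilates a nonzero vector of $\R x+\R y$.
\end{lem}

\begin{proof}
(i)$\Rightarrow$(ii). By Proposition \ref{basic}, $\A v=V\A u$ for some independent $u,v$ and some $V\in U(r)$. After multiplying $v$ and $V$ by a unimodular scalar, we may assume that $I+V$ is invertible. Put $x=u+v$ and $y=i(u-v)$. Then $\A x=(I+V)\A u$ and $\A y=i(I-V)\A u$. So (ii) holds with the Hermitian matrix $K=i(I-V)(I+V)^{-1}$.

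(ii)$\Rightarrow$(iii). Choose $U$ with $UKU^*=\diag(t_1,\dots,t_r)$. Then $B_j(y-t_jx)=0$, and each $t_j$ is real.

(iii)$\Rightarrow$(i). The vectors $B_jx$ and $B_jy$ are linearly dependent over $\R$. Write $B_jx=a_jw_j$ and $B_jy=b_jw_j$ with $a_j,b_j\in\R$. Then
$$
\Phi(\rho_{x+iy})=\sum_j(a_j^2+b_j^2)\rho_{w_j}=\Phi(\rho_{x-iy}),
$$
and the vectors $x\pm iy$ are independent.
\end{proof}

\begin{theo}\label{rank3}
Let $r=3$. Then $\Phi$ is phase retrievable if and only if, for every $U\in U(3)$, either one of the entries $B_1,B_2,B_3$ of $U\A$ is injective, or the sum $\ker B_1+\ker B_2+\ker B_3$ is direct.
\end{theo}

\begin{proof}
Suppose that Lemma \ref{key}(iii) holds. Then each kernel contains a nonzero vector of one two-dimensional space. Hence no $B_j$ is injective and the sum is not direct.

Conversely, suppose that all three kernels are nonzero and that $z_1+z_2+z_3=0$, with $z_j\in\ker B_j$ not all zero. Since $U\A$ is injective, no nonzero vector lies in all three kernels. If every $z_j$ is nonzero, it follows that $z_1,z_2$ are independent, and Lemma \ref{key}(iii) holds with $x=z_1$, $y=z_2$. If, say, $z_3=0$, then $0\ne z_1\in\ker B_1\cap\ker B_2$. In this case take $x=z_1$ and any nonzero $y\in\ker B_3$.
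\end{proof}

\begin{exam}
Three Kraus operators of rank one on $\C^2$ have three nonzero kernels whose sum cannot be direct. So Theorem \ref{rank3} detects the failure in \cite[Example 2.1]{LH}, which the joint spectrum condition misses. On the other hand, let $f_1,\dots,f_4$ be a phase retrievable Parseval frame for $\C^2$, and let $A_j=e_jf_j^*:\C^2\to\C^4$. This channel is phase retrievable, although its four kernels are nonzero and their sum is not direct. For $r\ge4$ a finer condition is therefore needed.
\end{exam}

\subsection{The general case}

If $x,y$ are independent, the nonzero vectors of $\R x+\R y$ trace a circle on the Bloch sphere of $\operatorname{span}\{x,y\}$.

\begin{defi}
Subspaces $M_1,\dots,M_r$ of $H_A$ are {\it concyclic} if there are linearly independent $x,y\in H_A$ such that $\R x+\R y$ contains a nonzero vector of each $M_j$.
\end{defi}

We need two more lemmas. Part (i) of the first is a form of the necessary condition in \cite[Theorem 2.5]{LH}.

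\begin{lem}\label{compl}
Let $\Phi$ be phase retrievable.

(i) For every orthogonal projection $P$ on $\C^r$, either $P\A$ or $(I-P)\A$ is injective.

(ii) Let $n>m\lfloor r/2\rfloor$, and let $K$ be a Hermitian or unitary $r\times r$ matrix with no eigenvalue of multiplicity greater than $r/2$. Then $\A y=K\A x$ implies $x=y=0$.
\end{lem}

\begin{proof}
(i) Suppose $(I-P)\A x=0=P\A z$ with $x,z\ne0$. Then $x,z$ are independent and $\A x=P\A(x+z)$. This contradicts Lemma \ref{key}.

(ii) If $x=0$, then $y=0$. If $x\neq0$, then $y=cx$ for a scalar $c$, by Lemma \ref{key} or Proposition \ref{basic}. Hence $(I-P)\A x=0$, where $P$ projects onto $\ker(K-cI)$. Also $\rank(P\A)\le m\lfloor r/2\rfloor<n$. This contradicts (i).
\end{proof}

The second lemma is the existence of the conformal barycenter \cite{DE,Sp}. We include the short proof.

\begin{lem}\label{bary}
Let $\mu_1,\dots,\mu_r$ be unimodular numbers, each value occurring fewer than $r/2$ times. Then $\sum_j\frac{\mu_j-a}{1-\bar a\mu_j}=0$ for some $a$ with $|a|<1$.
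\end{lem}

\begin{proof}
On the open unit disc put $f(a)=\sum_j\log\frac{|\mu_j-a|^2}{1-|a|^2}$, and let $\kappa<r/2$ be the largest multiplicity. A point $a$ can be close to only one of the distinct values, and $|\mu_j-a|\ge1-|a|$. Hence $f(a)\ge(2\kappa-r)\log(1-|a|)-C$ for a constant $C$. So $f(a)\to\infty$ as $|a|\to1$, and $f$ has a minimum. At the minimum,
$$
0=\frac{\partial f}{\partial\bar a}=\frac1{1-|a|^2}\sum_j\frac{a-\mu_j}{1-\bar a\mu_j}.
$$
\end{proof}

\begin{theo}\label{main}
The following are equivalent:

(i) $\Phi$ is phase retrievable.

(ii) For every $U\in U(r)$, the kernels of the entries of $U\A$ are not concyclic.

(iii) For every $K\in\mathrm{Herm}_r$ there is $c\in\R$ such that $\A y=K\A x$ implies $y=cx$.

\noindent Moreover, the following condition implies (i), and it is equivalent to (i) when $n>m\lfloor r/2\rfloor$:

(iv) For every $U\in U(r)$ with $\tr U=0$, the map $(x,y)\mapsto\A y-U\A x$ is injective on $H_A\oplus H_A$.
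\end{theo}

\begin{proof}
Lemma \ref{key} gives (i)$\Leftrightarrow$(ii) and (iii)$\Rightarrow$(i). Assume (i) and fix $K$. Since $\A$ is injective, the solutions of $\A y=K\A x$ form the graph of a linear map $x\mapsto y$ on a subspace $M$ of $H_A$. By Lemma \ref{key}, every nonzero vector of $M$ is an eigenvector of this map, so the map is a scalar $c$. If $M\ne\{0\}$, then $c$ is an eigenvalue of $K$ and is real. This proves (iii).

If a traceless unitary matrix has an eigenvalue of multiplicity $\kappa$, then the sum of the other $r-\kappa$ eigenvalues has modulus $\kappa$. Thus $\kappa\le r/2$. So Lemma \ref{compl}(ii) shows that (i) implies (iv) when $n>m\lfloor r/2\rfloor$.

Finally, suppose that (i) fails. We show that (iv) fails. Both conditions are unchanged when $\A$ is replaced by $V\A$ with $V\in U(r)$. By Proposition \ref{basic} and diagonalization, we may therefore assume that
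$$
A_jy=\mu_jA_jx,\qquad |\mu_j|=1\qquad(1\le j\le r),
$$
with $x,y$ independent.

Suppose first that some value $\mu$ occurs at least $r/2$ times, and put $z=y-\mu x\ne0$. Then $A_jz=0$ outside a set of $\lfloor r/2\rfloor$ indices. Let $U$ be the diagonal matrix with $1$ at these indices and $-1$ at the others, except that for odd $r$ two of the other entries are $\omega$ and $\bar\omega$. Then $\tr U=0$ and $\A z=U\A z$, so (iv) fails.

Otherwise take $a$ from Lemma \ref{bary}, and put
$$
x'=x-\bar ay,\qquad y'=y-ax,\qquad U=\diag\Big(\frac{\mu_j-a}{1-\bar a\mu_j}\Big)_{j=1}^r .
$$
Then $U$ is unitary and traceless, $x'\neq0$, and $\A y'=U\A x'$. Again (iv) fails.
\end{proof}

\begin{rem}
For $r=2$, nonzero vectors in $\ker B_1$ and $\ker B_2$ are automatically independent, so (ii) says that $B_1$ or $B_2$ is injective. Up to order and scalars, the rows of a $2\times2$ unitary matrix are $(1,\lambda)$ and $(-\bar\lambda,1)$. Thus Theorem \ref{LHthm} is the case $r=2$. For frames, a condition analogous to (ii), with no mixing by $U$, is implicit in the criteria of \cite{BCMN}.
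\end{rem}

The number of parameters in (iii) does not depend on $n$ or $m$. This has the following consequence.

\begin{coro}
For each fixed $r$, phase retrievability of an injective $r$-tuple of matrices over $\mathbb Q(i)$ can be decided in polynomial time.
\end{coro}

\begin{proof}
The map $x\mapsto(x,cx)$ embeds $\ker((K-cI)\A)$ in the kernel of the block row $[K\A,\,-\A]$. Condition (iii) says that for every $K$ there is a $c$ for which these kernels have the same dimension. The nullity of a matrix $M$ is the order of vanishing of $\det(zI-M^*M)$ at $z=0$. For our two matrices, the coefficients in $z$ are polynomials of degree at most $4n$ in the $r^2+1$ real variables $(K,c)$. They can be computed in polynomial time by interpolation. A first-order sentence over $\R$ with a fixed number of variables can be decided in time polynomial in its length and in the degrees of its polynomials \cite[Chapters 11 and 14]{BPR}.
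\end{proof}

\section{Quantum Channels with Maximal Input Dimension}

Recall that $N(m,r)$ is the largest $n$ for which there is a phase retrievable channel from $B(\C^n)$ to $B(\C^m)$ of Choi rank at most $r$. By adding zero operators we may assume that there are exactly $r$ Kraus operators. We start with upper bounds.

\begin{theo}\label{upper}
For $r\ge2$ we have $N(m,r)\le rm/2$. If $r=2s$ is even, then
$$
N(m,r)\le \frac{rm}2-\Big\lfloor\frac{s\min(m,s)}2\Big\rfloor .
$$
\end{theo}

\begin{proof}
Let $\Phi$ be phase retrievable. Either $n\le m\lfloor r/2\rfloor$, or Theorem \ref{main}(iv) gives an injective map $\C^{2n}\to\C^{rm}$. In both cases $2n\le rm$.

Now let $r=2s$, $k=\min(m,s)$ and $d=\lfloor sk/2\rfloor$, and suppose that $n>sm-d$. Let $G$ be the Grassmannian of $s$-planes in $\C^r$, let $S$ be its tautological bundle, and let $Q=S^\perp$. On $\C P^{n-1}\times\C P^{n-1}\times G$, the formula
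$$
(x,z,\ran P)\mapsto\big(P\A x,\ (I-P)\A z\big)
$$
defines a continuous section of $(\mathcal O(1,0)\otimes S^{\oplus m})\oplus(\mathcal O(0,1)\otimes Q^{\oplus m})$. By Lemma \ref{compl}(i) it has no zero, so the top Chern class of this bundle vanishes. Let $h_1,h_2$ be the two hyperplane classes. Since $sm-d\le n-1$, we may take the coefficient of $(h_1h_2)^{sm-d}$. This gives
\begin{equation}\label{chern}
c_d(S^{\oplus m})\,c_d(Q^{\oplus m})=0 .
\end{equation}

We now use Schubert calculus \cite[Section 9.4]{Fu}. The Schubert classes $\sigma_\lambda$, indexed by Young diagrams in the $s\times s$ square, form a basis of $H^*(G)$ with nonnegative structure constants. A product $\sigma_\lambda\sigma_\mu$ is nonzero if $\mu$ is contained in the rotated complement $\lambda^\vee$ of $\lambda$. Also $c_i(Q)=\sigma_{(i)}$ and $c_i(S)=(-1)^i\sigma_{(1^i)}$.

By Pieri's rule, $c_d(Q^{\oplus m})$ is a nonnegative combination of Schubert classes in which every diagram with $d$ boxes and at most $k$ rows occurs. The same holds for $(-1)^dc_d(S^{\oplus m})$ with columns in place of rows. Choose $\lambda$ with $d$ boxes and at most $k$ columns. The first $k$ rows of $\lambda^\vee$ contain at least $sk-d\ge d$ boxes. Hence $\lambda^\vee$ contains a diagram $\mu$ with $d$ boxes and at most $k$ rows. Then $\sigma_\lambda\sigma_\mu\ne0$, which contradicts \eqref{chern}.
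\end{proof}

Next we determine what generic channels achieve. The ``if'' part below is a dimension count in the style of \cite{CEHV}. Up to an additive constant, such a bound for recovering a matrix from its Gram matrix is given by the transversality theorem of \cite{BDES}. The point here is that the constant is exact in every case.

\begin{theo}\label{generic}
Let $r\ge2$, $2\le n\le rm$ and $k=\min(m,r)$. Almost every $r$-tuple of complex $m\times n$ matrices is phase retrievable if and only if
$$
4n-4\le k(2m-k).
$$
\end{theo}

\begin{proof}
Put $D=k(2m-k)$. A tuple is the same thing as a linear map $W$ from $\C^n$ to the $m\times r$ matrices, namely $W(x)=[A_1x,\dots,A_rx]$. In this notation $\sum_jA_j\rho_xA_j^*=W(x)W(x)^*$. Almost every $W$ is injective.

Suppose that $4n-4\le D$. The $m\times r$ matrices $X$ of rank $j$ form a set of real dimension $2j(m+r-j)$, and the orbit $X\cdot U(r)$ of each has dimension $j(2r-j)$. So the pairs $(X,Y)$ with $XX^*=YY^*$ of rank $j$ form a set of dimension $j(2m+4r-3j)$. This is increasing for $0\le j\le k$, and it equals $4mr-D$ at $j=k$. Hence, for fixed independent $x,y$, the tuples with $\sum_jA_j(\rho_x-\rho_y)A_j^*=0$ have codimension $D$. The operators $\rho_x-\rho_y$ of norm one form a set of dimension $4n-5<D$. By Proposition \ref{count}, almost every tuple is phase retrievable.

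Now suppose that $D\le4n-5$. If $m=1$, no channel is phase retrievable, so let $k\ge2$. Let $J$ be the $m\times r$ matrix with ones on the diagonal and zeros elsewhere. Let $K=\diag(t_1,\dots,t_r)$ with distinct real $t_j$. We will construct $W$ with $W(e_1)=J$ and $W(e_2)=JK$ whose range $L$ satisfies
\begin{equation}\label{onto}
\mathcal I:=L+LK+J\cdot\mathrm{Herm}_r=M_{m\times r}(\C).
\end{equation}
This suffices. Indeed, the map $(x,y,K')\mapsto W(y)-W(x)K'$ on $\C^n\times\C^n\times\mathrm{Herm}_r$ vanishes at $(e_1,e_2,K)$, and its derivative there has range $\mathcal I$. By the implicit function theorem, the corresponding map has a nearby zero for every tuple near $W$. By Lemma \ref{key}(ii), none of these tuples is phase retrievable.

List the matrix units strictly below the diagonal, column by column, as $E_1,\dots,E_p$. Then $D=2p+k$ and $p\ge2m-3$. Put $q=\lceil p/2\rceil$. Since $q\ge m-1$, the units $E_j$ and $E_{j+q}$ lie in different columns. Put $\ell=n-2-q$, and let $e=3$ if $p$ is even and $e=5$ if $p$ is odd. Then
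\begin{equation}\label{degrees}
e+4\ell=4n-5-2p\ge k,
\end{equation}
and in particular $\ell\ge0$. Let $W(e_3),\dots,W(e_n)$ be the following $q+\ell$ matrices:
\begin{itemize}
\item[(a)] $E_j+E_{j+q}$ for $1\le j\le\lfloor p/2\rfloor$;
\item[(b)] $E_q+J(K^2+iK^3)$, if $p$ is odd;
\item[(c)] $J(K^{e+4j}+iK^{e+4j+2})$ for $0\le j<\ell$.
\end{itemize}

The real space $\mathcal I$ contains all real diagonal matrices and the complex space $L+LK$. We claim that, for each degree less than $e+4\ell$, it contains $iJf(K)$ for some real polynomial $f$ of that degree. The matrices $J$ and $JK$ give degrees $0,1,2$. If $Z$ is the matrix in (b) and $E_q$ lies in column $b$, then $Z(K-t_bI)=J(K^2+iK^3)(K-t_bI)$ gives degrees $3$ and $4$. The $j$th matrix in (c) gives degrees $e+4j,\dots,e+4j+3$. This proves the claim.

By \eqref{degrees} and interpolation, $\mathcal I$ contains all diagonal matrices. By (b) it then contains $\C E_q$ when $p$ is odd. For $Z$ in (a), the span of $Z$ and $ZK$ is $\C E_j+\C E_{j+q}$. So $\mathcal I$ contains all lower triangular matrices. The entries above the diagonal of an element of $J\cdot\mathrm{Herm}_r$ are arbitrary, and \eqref{onto} follows.
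\end{proof}

Theorems \ref{upper} and \ref{generic} give \eqref{window}. They also show that generic channels fall short of $rm/2$ by about $r^2/4$. We now close this gap for odd $r$, using Clifford matrices as in the Hurwitz--Radon construction of spaces of invertible matrices. Two lemmas prepare the construction.

\begin{lem}\label{hollow}
Let $d=d_1+\dots+d_l$ and $1\le j\le d+1-2\max_a d_a$. Consider the space of Hermitian $d\times d$ matrices whose diagonal blocks, of sizes $d_1,\dots,d_l$, vanish. In this space the matrices of nullity at least $j$ have codimension at least $j^2$.
\end{lem}

\begin{proof}
This space is a real form of the space of complex matrices with zero diagonal blocks, which has dimension $d^2-\sum d_a^2$. The real points of a complex variety have real dimension at most its complex dimension. So it is enough to prove the statement for complex matrices and complex codimension.

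Put $p=d-j$, so that $p\ge2d_a-1$ for all $a$. The map $(X,Y)\mapsto XY$, with $X$ of size $d\times p$ and $Y$ of size $p\times d$, is onto the variety of matrices of rank at most $p$. That variety has dimension $2dp-p^2$, so every fibre has dimension at least $p^2$.

The diagonal blocks of $XY$ are $X_aY_a$, where the $X_a$ are the row blocks of $X$ and the $Y_a$ are the column blocks of $Y$. The pairs $(X_a,Y_a)$ with $X_aY_a=0$ and $\rank Y_a=d_a-u$ have codimension
$$
u(p-d_a+u)+d_a(d_a-u)=d_a^2+u(p-2d_a+u)\ge d_a^2 .
$$
Different $a$ involve disjoint variables. Hence the matrices of rank at most $p$ with zero diagonal blocks form a set of dimension at most $2dp-\sum d_a^2-p^2=d^2-\sum d_a^2-j^2$.
\end{proof}

Let $\mathcal U$ be the compact set of traceless matrices in $U(r)$. By a state we mean a positive operator of trace one.

\begin{lem}\label{seed}
Let $r=2t+1\ge3$ and $k\ge t(t+1)$. There are Hermitian operators $Z_0,Z_1,\dots,Z_{r^2-2}$ on $\C^r\otimes\C^k$ with the following property. If $G_a(U)=U^*Z_aU-Z_a$, then no $U\in\mathcal U$ and no state $\tau$ on $\C^r\otimes\C^k$ satisfy
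\begin{equation}\label{forbidden}
G_0(U)\tau=0\qquad\text{and}\qquad\tr(G_a(U)\tau)=0\quad(1\le a\le r^2-2).
\end{equation}
\end{lem}

\begin{proof}
Every eigenvalue of $U\in\mathcal U$ has multiplicity at most $t$. Since $r$ is odd, the eigenvalues do not all lie on one real line through $0$. So $\tr:U(r)\to\C$ is a submersion along $\mathcal U$, and $\dim\mathcal U=r^2-2$. We show that almost every $Z_0$ has two properties.

(a) {\it For every $U\in\mathcal U$, the kernel of $G_0(U)$ contains no eigenvector of $U\otimes I$.}

Fix a projection $P$ of rank $t$ on $\C^r$. The block $(I-P)Z_0P$ is an arbitrary complex matrix of size $(t+1)k\times tk$, so it fails to be injective in real codimension $2(k+1)$. These projections form a set of dimension $2t(t+1)\le2k$. By Proposition \ref{count}, for almost every $Z_0$ the block is injective for all $P$.

Now let $Uv=cv$ and $G_0(U)v=0$. Then $UZ_0v=cZ_0v$. Choose $P$ of rank $t$ whose range contains the $c$-eigenspace of $U$. Then $Pv=v$ and $(I-P)Z_0v=0$, so $v=0$.

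(b) {\it The set $\mathcal S$ of pairs $(U,\tau)$, with $U\in\mathcal U$, $\tau$ a state and $G_0(U)\tau=0$, has dimension at most $r^2-3$.}

Fix $U$ and split $\C^r\otimes\C^k$ into the eigenspaces of $U\otimes I$, with distinct eigenvalues $\mu_a$. The map $Z_0\mapsto G_0(U)$ multiplies the $(a,b)$ block by $\bar\mu_a\mu_b-1$. It is therefore onto the Hermitian matrices with zero diagonal blocks. The blocks have size at most $tk$, and $rk+1-2tk=k+1\ge r$. So Lemma \ref{hollow} applies for $1\le j\le r$.

By Proposition \ref{count}, for almost every $Z_0$ and each such $j$, the set of $U$ for which $G_0(U)$ has nullity at least $j$ has dimension at most $r^2-2-j^2$. For $j=r$ this set is empty. The states supported in a given $j$-dimensional space form a set of dimension $j^2-1$. Adding the two dimensions gives (b).

Fix $Z_0$ satisfying (a) and (b), and let $(U,\tau)\in\mathcal S$. If $\tau$ commuted with $U$, then $\ran\tau\subseteq\ker G_0(U)$ would contain an eigenvector of $U$. So $U\tau U^*-\tau\ne0$ by (a). Since
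$$
\tr(G_a(U)\tau)=\tr\big(Z_a(U\tau U^*-\tau)\big),
$$
the tuples $(Z_1,\dots,Z_{r^2-2})$ for which this pair satisfies \eqref{forbidden} have codimension $r^2-2>\dim\mathcal S$. One more application of Proposition \ref{count} completes the proof.
\end{proof}

\begin{theo}\label{odd}
Let $r\ge3$ be odd, and let $m=2^{(r^2-1)/2}k$ with an integer $k\ge(r^2-1)/4$. Then $N(m,r)=rm/2$.
\end{theo}

\begin{proof}
Put $g=2^{(r^2-3)/2}$. By Proposition \ref{top}(i) there are anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_{r^2-2}$ on $\C^g$. Let
$$
H=\C^k\otimes\C^g,\qquad H_A=\C^r\otimes H,\qquad H_B=H\oplus H .
$$
Then $\dim H_B=m$ and $\dim H_A=rm/2$. Take the operators $Z_a$ of Lemma \ref{seed}, and for $\varepsilon>0$ define
$$
Z=iZ_0\otimes I+\varepsilon\sum_{a\ge1}Z_a\otimes\gamma_a,\qquad \A x=(x,Zx)\in H_A\oplus H_A=\C^r\otimes H_B .
$$
The tuple $\A$ is injective. We show that it satisfies Theorem \ref{main}(iv) for small $\varepsilon$. Together with Theorem \ref{upper}, this proves the result.

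The equation $\A y=U\A x$ means that $y=Ux$ and $ZUx=UZx$. So we must show that
$$
\Delta=U^*ZU-Z=iG_0(U)\otimes I+\varepsilon\sum_{a\ge1}G_a(U)\otimes\gamma_a
$$
is injective for every $U\in\mathcal U$. The $G_a(U)$ are Hermitian and the $\gamma_a$ anticommute, so
\begin{equation}\label{clifford}
(I\otimes\gamma_b)\Delta+\Delta^*(I\otimes\gamma_b)=2\varepsilon\,G_b(U)\otimes I\qquad(b\ge1).
\end{equation}
Suppose that $\Delta x=0$ with $\|x\|=1$, and let the state $\tau$ be the partial trace of $\rho_x$ over $\C^g$. By \eqref{clifford}, $\tr(G_b(U)\tau)=0$ for all $b\ge1$. Moreover,
$$
\tr\big(G_0(U)\tau G_0(U)\big)=\|(G_0(U)\otimes I)x\|^2\le\varepsilon^2\Big(2\sum_{a\ge1}\|Z_a\|\Big)^2 .
$$
If this happened for a sequence $\varepsilon\to0$, a limit point of the pairs $(U,\tau)$ would satisfy \eqref{forbidden}. Lemma \ref{seed} excludes this.
\end{proof}

\begin{coro}
Let $r\ge2$. A phase retrievable channel of Choi rank $r$ with $2\dim H_A=r\dim H_B$ exists if and only if $r=2$ or $r$ is odd.
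\end{coro}

\begin{proof}
Theorem \ref{upper} excludes even $r\ge4$, and Theorem \ref{generic} gives examples for $r=2$. The channels of Theorem \ref{odd} have Choi rank exactly $r$, since $N(m,r-1)<rm/2$.
\end{proof}

The large power of two in Theorem \ref{odd} cannot be avoided. To see this, for an $r\times r$ matrix $K$ let
$$
T(K):H_A\to(\C^r\otimes H_B)/\ran\A,\qquad T(K)x=K\A x+\ran\A .
$$
This map depends linearly on $K$, and its target has dimension $rm-n$. It is injective under the hypotheses of Lemma \ref{compl}(ii).

\begin{prop}\label{power}
If $r=2t+1\ge3$ and $N(m,r)=rm/2$, then $\nu(m)\ge t(t+2)/2$. Consequently the least $m$ with $N(m,r)=rm/2$ is $2^{\Theta(r^2)}$.
\end{prop}

\begin{proof}
Take a phase retrievable channel with $n=rm/2>mt$. A Hermitian matrix with an eigenvalue of multiplicity greater than $t$ is a real scalar plus a Hermitian matrix of rank at most $t$. Such matrices form a cone of dimension at most $1+t(2r-t)=r^2-t(t+2)$. A generic subspace of $\mathrm{Herm}_r$ of dimension $t(t+2)$ meets this cone only in $0$. For every nonzero $K$ in that subspace, $T(K)$ is an invertible $n\times n$ matrix. Proposition \ref{top}(ii) gives $t(t+2)\le2\nu(n)+2=2\nu(m)$. The last assertion follows from this and Theorem \ref{odd}.
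\end{proof}

For Choi rank three the power of two in Theorem \ref{odd} is exactly right, and for most $m$ the generic bound is optimal.

\begin{theo}\label{three}
For $m\ge3$,
$$
N(m,3)=\begin{cases}
(3m-3)/2&\text{if $m$ is odd},\\
3m/2-2&\text{if } m\equiv4\pmod 8,\\
3m/2&\text{if } m\equiv0\pmod{16}\text{ and }m\ne16 .
\end{cases}
$$
For every other even $m$ not divisible by $16$, $N(m,3)$ is $3m/2-2$ or $3m/2-1$.
\end{theo}

\begin{proof}
The third case is Theorem \ref{odd}. By Theorem \ref{generic}, $N(m,3)\ge(3m-3)/2$ for odd $m$, and $N(m,3)\ge3m/2-2$ for even $m$. Consider a phase retrievable channel with $r=3$ whose input dimension $n$ exceeds this lower bound. Then $n>m$ and $q=3m-2n\in\{0,1,2\}$. By Lemma \ref{compl}(ii), $T(K):\C^n\to\C^{n+q}$ is injective for every Hermitian or unitary $K$ with three distinct eigenvalues. We must show that $q=0$ forces $16\mid m$, that $q=2$ is impossible when $m\equiv4\pmod8$, and that $q=1$ is impossible.

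View $\R P^7$ as the projective space of traceless Hermitian $3\times3$ matrices, and let $X\subset\R P^7$ be defined by $\det K=0$. The matrices in $X$ have eigenvalues $a,0,-a$. So, over $X$, $T$ embeds $\xi^{\oplus n}$ in the trivial bundle of rank $n+q$.

Each point outside $X$ has a unique representative $3P-I+K'$, where $P$ is a projection of rank one and $K'$ is a traceless Hermitian operator on $\ker P$ with $\|K'\|<1$. Thus $\R P^7/X$ is the Thom space of a real bundle of rank $3$ over $\C P^2$. Apart from the base point, it has cells only in dimensions $3,5,7$. Hence restriction from $\R P^7$ to $X$ is injective on $\widetilde K$ and on $H^6(\,\cdot\,;\Z/2)$.

If $q=0$, then $n(\xi-1)=0$ in $\widetilde K(X)$. Proposition \ref{top}(iii) gives $8\mid n$, that is, $16\mid m$.

If $q=2$ and $m\equiv4\pmod8$, then $n\equiv1\pmod4$. Let $w$ be the generator of $H^1(\R P^7;\Z/2)$. The quotient bundle over $X$ has total Stiefel--Whitney class $(1+w^2)^{-n}=1+w^2+w^4+w^6$. It has real rank $4$, while $w^6\ne0$ on $X$. This is a contradiction.

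If $q=1$, then $n\equiv1\pmod3$. Let $F$ be the conjugacy class of $\Omega=\diag(1,\omega,\omega^2)$ in $U(3)$, which is a complex flag manifold. The group $\Gamma=\Z/3$ acts freely on $F$ by $U\mapsto\omega U$. Let $Y=F/\Gamma$, and let $\eta$ be the line bundle on $Y$ with fibre $\C U$. Then $u=c_1(\eta)$ is the pullback of a generator of $H^2(B\Gamma;\Z)$ under the classifying map $f:Y\to B\Gamma$, so $3u=0$. The map $T$ embeds $\eta^{\oplus n}$ in the trivial bundle of rank $n+1$. The quotient is a line bundle, so its second Chern class $\binom{n+1}2u^2=u^2$ vanishes. We obtain a contradiction by showing that $f^*$ is injective on $H^4(B\Gamma;\Z)=\Z/3$.

Let $C\in SO(3)$ be the cyclic permutation matrix with $C\Omega C^{-1}=\omega\Omega$, and lift it to an element of order $3$ in $S^3=\mathrm{Spin}(3)$. Compose $S^3\to SO(3)$ with $R\mapsto R\Omega R^{-1}$. This map $S^3\to F$ is $\Gamma$-equivariant, so the classifying map of the lens space $S^3/\Gamma$ factors through $f$. The lens space is a $3$-skeleton of $B\Gamma$. Hence $f_*:H_3(Y)\to H_3(B\Gamma)$ is onto. The group $H_3(Y)$ is finite, because $F$ has no homology in odd degrees. By duality of finite abelian groups and the universal coefficient theorem,
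$$
f^*:H^4(B\Gamma;\Z)=\mathrm{Ext}(H_3(B\Gamma),\Z)\longrightarrow\mathrm{Ext}(H_3(Y),\Z)\subseteq H^4(Y;\Z)
$$
is injective, as required.
\end{proof}

\begin{rem}
We have not determined $N(m,3)$ for $m=16$, or in the remaining five residue classes. For even $r\ge4$ and $m\ge r$, Theorems \ref{upper} and \ref{generic} place $rm/2-N(m,r)$ between $\lfloor r^2/8\rfloor$ and $r^2/4-1$. Its exact value remains open.
\end{rem}

\end{document}
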